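# Rigorous Lower Bounds of Optimal Order for Convex Optimization Problems with Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rigorous lower bounds for the least optimal value of a family of convex optimization problems whose parameters vary in a box of radius $r$. We assume interval enclosures of the usual accuracy and an approximate solution of the midpoint problem with residual at most $r$. Whenever the midpoint problem has a nonempty bounded solution set, a polynomial time algorithm returns a finite bound for all small $r$. The variables may be free. Under Slater's condition the error is $O(r^2+r\omega)$, where $\omega$ is the diameter of the set of $O(r)$-optimal points of the midpoint problem. The order is then $1+1/\kappa$ for a unique solution with growth of order $\kappa$, and it is $2$ for linear programs with a unique solution, degenerate or not. Unless P = NP, the worst-case error estimate is optimal up to an absolute constant factor on suitably normalized families.

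**Mathematics Subject Classifications.** 90C25, 90C31, 65G30, 68Q17

**Key words:** Convex programming, Degeneracy, Interval arithmetic, NP-hardness, Rigorous error bounds, Sensitivity analysis

## 1. Introduction

Branch and bound methods and sensitivity studies often need one number that lies below the optimal value of every problem in a parametric family. The number has to be correct in spite of rounding errors, and it is useful only if it is close to the least optimal value $V$ of the family.

For convex problems with parameters in a box of radius $r$, Jansson [8, Theorem 1] obtains such a number from a linearization at an approximate solution. Related bounds exist for linear programs [9, 16] and for semidefinite and conic programs [10, 11]. They rely on a priori bounds for the solutions or on verified dual feasibility. The bound in [8] has two limitations. First, it needs sign conditions for unbounded variables and a solvable interval linear system for free variables. These fail for $\min_x(x-p)^2$, however small $r>0$ is. Second, its sharpness is proved only for exact parameters. In the example of [8] the bound is $1-24r-r^2$, whereas $V=1-6r+O(r^2)$. Thus the error is larger than the variation that is being estimated.

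More accurate results are known under additional structure. For nondegenerate linear programs Rohn [18] expands the optimal value with an $O(r^2)$ remainder. Hladík [6] studies the degenerate case for the largest optimal value. Perturbation theory [1] supplies asymptotic expansions for nonlinear problems, which are not in themselves computable bounds. Kannan and Barton [12] analyse bounding schemes in which only some variables range over a shrinking box. They obtain first order under suitable assumptions and second order for a separable structure, and they show that domain reduction matters when this structure is absent. Bounds for linear programs with one matrix parameter are given in [3], and computing $V$ is NP-hard already in that case [2].

Our aim is to remove both limitations and to determine the accuracy attainable in polynomial time. Theorem 1 replaces the single dual estimate by $2n$ estimates, one for each face of a cube in $\mathbf R^n$. A free variable then requires only diagonal dominance of the defects. Theorem 2 constructs these estimates in polynomial time. For small $r$, a nonempty bounded solution set at the midpoint, and enclosures and an approximate solution of suitable accuracy, the bound has backward error
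$$6Lr^2+2Lr\,\omega .$$
Here $L$ measures the enclosures and $\omega$ is the diameter of the set of $O(r)$-optimal points. No constraint qualification is needed for this. Under Slater's condition the forward error has the same order. Theorem 4 shows that on families with fixed constants it is NP-hard to beat this estimate by more than an absolute factor.

Under Slater's condition, the resulting orders are as follows. None of them can be raised in polynomial time unless P = NP.

| Solution set of the midpoint problem | Error |
|---|---|
| nonempty and bounded | $O(r)$ |
| one point, growth of order $\kappa\ge1$ | $O(r^{1+1/\kappa})$ |
| one point, smooth data, second order condition for all multipliers, known to within $O(r)$ | $O(r^2)$ |

In particular, quadratic growth yields the order $3/2$ and not $2$. To our knowledge, neither these guarantees nor the fractional barriers were known. The closest hardness result is due to Kreinovich [13], who shows that accuracy $cr^2$ is NP-hard for the range of a polynomial when $c$ is small.

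Several tools are borrowed. Slopes are standard in interval analysis [15]. Perturbing the costs in order to enforce signs of the defect is an idea of [8, 9]. Reading a certificate from a run of the ellipsoid method is classical [4, 14].

Section 2 fixes notation, and Section 3 contains the bound. Sections 4 and 5 treat the algorithm and its order of accuracy. Section 6 specializes to linear, quadratic and semidefinite programs. Section 7 proves the hardness result, and Section 8 gives examples.

## 2. Notation

Inequalities and absolute values are entrywise. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. Bold letters denote boxes $\mathbf v=[\underline v,\overline v]$, with midpoint $\operatorname{mid}\mathbf v$ and radius $\operatorname{rad}\mathbf v$. We put
$$|\mathbf v|:=\max\{|\underline v|,|\overline v|\},\qquad \mathbf v^+:=\max\{0,\overline v\},\qquad \mathbf v^-:=\min\{0,\underline v\},$$
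and $0\cdot\infty:=0$. For interval arithmetic see [15].

For $s\in\{\pm1,\dots,\pm n\}$ let $u_s$ be the $|s|$-th unit vector multiplied by the sign of $s$. The $2n$ *sectors*
$$C_s:=\{w\in\mathbf R^n: u_s^Tw=\|w\|\}$$
are polyhedral cones that cover $\mathbf R^n$. A vector $e$ is called *$s$-dominant* if
$$u_s^Te\ge\sum_{j\ne|s|}|e_j| .$$
The minimum of $e^Tw$ over $w\in C_s$ with $\|w\|=1$ is the difference of these two sides. Hence the $s$-dominant vectors form the dual cone of $C_s$.

## 3. Rigorous Lower Bound

We consider the family
$$\min f(x;p)\quad\text{s.t.}\quad G_i(x;p)\le0\ \ (i\in I),\quad H(p)x=h(p),\quad x\in X:=[\underline x,\overline x], \tag{1}$$
where $p$ varies in a box $\mathbf p\subset\mathbf R^k$. The simple bounds $\underline x<\overline x$ may be infinite. For every $p\in\mathbf p$ the functions $f$ and $G_i$ are finite and convex on $\mathbf R^n$. The set $I$ may be infinite, provided $\sup_iG_i$ is finite.

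Let $f^*(p)$ be the optimal value, and put
$$V:=\inf_{p\in\mathbf p}f^*(p),\qquad \check p:=\operatorname{mid}\mathbf p,\qquad \mathbf q:=\mathbf p-\check p .$$
We write $F_0:=f$, and let $F_i$, $i\neq0$, run through the $G_i$ and the components of $\pm(H(p)x-h(p))$. If there are no such constraints, we add $-1\le0$. A point $\tilde x\in X$ is fixed. In this section it is arbitrary.

An *enclosure of $F_i$ at $\xi\in\mathbf R^n$* is a triple of an interval $\mathbf F$ and boxes $\mathbf S\subset\mathbf R^k$, $\mathbf g\subset\mathbf R^n$ such that, for every $p\in\mathbf p$,
$$F_i(\xi;p)\in\mathbf F+\mathbf S^T(p-\check p),\qquad \mathbf g\text{ contains a subgradient of }F_i(\cdot\,;p)\text{ at }\xi. \tag{2}$$
With it we associate the number
$$c:=\min\{\mathbf F+\mathbf g^T(\tilde x-\xi)\}-(\operatorname{rad}\mathbf S)^T\operatorname{rad}\mathbf p. \tag{3}$$

LEMMA 1. *For every $q\in\mathbf q$ there is $g\in\mathbf g$ such that*
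$$F_i(\tilde x+w;\check p+q)\ge c+(\operatorname{mid}\mathbf S)^Tq+g^Tw\qquad\text{for all }w\in\mathbf R^n .$$

*Proof.* Let $g$ be the subgradient in (2) for $p=\check p+q$. The left side is at least $F_i(\xi;p)+g^T(\tilde x-\xi)+g^Tw$. By (2), $F_i(\xi;p)\ge\underline F+(\operatorname{mid}\mathbf S)^Tq-(\operatorname{rad}\mathbf S)^T\operatorname{rad}\mathbf p$. □

THEOREM 1. *For each sector $C_s$ choose finitely many enclosures $(\mathbf F_\nu,\mathbf S_\nu,\mathbf g_\nu)$ of functions $F_{i_\nu}$ at points $\xi_\nu$, weights $\lambda_\nu\ge0$, and boxes $\mathbf v,\mathbf e\subset\mathbf R^n$. All of these may depend on $s$. Let $\lambda^0$ be the sum of the weights with $i_\nu=0$, and define*
$$\mathbf d:=\sum_\nu\lambda_\nu\mathbf g_\nu,$$
$$\beta:=\sum_\nu\lambda_\nu c_\nu-\Big|\sum_\nu\lambda_\nu\operatorname{mid}\mathbf S_\nu\Big|^T\operatorname{rad}\mathbf p+(\underline x-\tilde x)^T\mathbf v^++(\overline x-\tilde x)^T\mathbf v^- . \tag{4}$$
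*Suppose that for every $s$:*

(i) *$\mathbf d\subseteq\mathbf v+\mathbf e$, and every vector in $\mathbf e$ is $s$-dominant;*

(ii) *$\overline v_j\le0$ if $\underline x_j=-\infty$, and $\underline v_j\ge0$ if $\overline x_j=+\infty$;*

(iii) *either $\lambda^0=1$, in which case we set $\beta_s:=\beta$, or $\lambda^0=0$ and $\beta>0$, in which case we set $\beta_s:=+\infty$.*

*Then $\underline f^*:=\min_s\beta_s$ satisfies $-\infty<\underline f^*\le f^*(p)$ for all $p\in\mathbf p$.*

*Proof.* By (ii), each $\beta$ is finite. Let $x=\tilde x+w$ be feasible for $p=\check p+q$, and choose $s$ with $w\in C_s$. Feasibility and Lemma 1 give a vector $d\in\mathbf d$ with
$$\lambda^0f(x;p)\ge\sum_\nu\lambda_\nu F_{i_\nu}(x;p)\ge\sum_\nu\lambda_\nu c_\nu+\Big(\sum_\nu\lambda_\nu\operatorname{mid}\mathbf S_\nu\Big)^Tq+d^Tw .$$
Write $d=v+e$ according to (i). Then $e^Tw\ge0$. Since $\underline x-\tilde x\le w\le\overline x-\tilde x$ and $\tilde x\in X$,
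$$v^Tw\ge(\underline x-\tilde x)^T\mathbf v^++(\overline x-\tilde x)^T\mathbf v^- .$$
Therefore $\lambda^0f(x;p)\ge\beta$. This excludes the second case in (iii), and in the first case it yields $f(x;p)\ge\beta_s$. □

The hypotheses can be checked, and (4) can be bounded from below, with directed rounding. If $\underline f^*=+\infty$, every problem of the family is infeasible.

Taking $\xi_\nu=\tilde x$, $\mathbf S_\nu=0$, $\mathbf e=0$, $\mathbf v=\mathbf d$ and the same weights in all sectors gives the bound of [8] for point multipliers, rearranged around $\tilde x$. In [8] the defect of a free variable has to be annihilated by interval multipliers. Here it is absorbed by $\mathbf e$.

## 4. Algorithm

We now construct the data for Theorem 1. Let $0<r\le1$ satisfy $\|\operatorname{rad}\mathbf p\|\le r$. For exact parameters, $r$ is simply a tolerance. Fix $R>0$ and put
$$\mathbf x:=\{x\in X:\|x-\tilde x\|\le R\},\qquad Z:=(\mathbf x-\tilde x)\times\mathbf q .$$
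Functions will be evaluated only in $\mathbf x$, but the bound will refer to all of $X$. We assume the following, with a constant $L\ge1$.

**(A1)** For every $i$ and $\xi\in\mathbf x$ we can compute an enclosure with
$$\operatorname{rad}\mathbf F\le Lr^2,\qquad \|\operatorname{rad}\mathbf S\|_1,\ \|\operatorname{rad}\mathbf g\|_1\le Lr,\qquad \|\,|\mathbf S|\,\|_1,\ \|\,|\mathbf g|\,\|_1\le L .$$

**(A2)** For $\xi\in\mathbf x$ and $p\in\mathbf p$ we can find $i\ne0$ with $F_i(\xi;p)\ge\sup_{j\ne0}F_j(\xi;p)-r^2$.

These are the usual properties of interval evaluation. For finitely many functions composed of smooth elementary operations, one evaluates $F_i(\xi;\check p)$, $\nabla_pF_i(\xi;\mathbf p)$ and $\nabla_xF_i(\xi;\mathbf p)$ with working precision $O(r^2)$. Then $L$ is independent of small $r$; see [15, Section 2.1]. Nonsmooth convex terms that do not depend on $p$ may be added.

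From (2) and (A1) we obtain
$$|F_i(\xi;p)-F_i(\xi;\check p)|\le3Lr\qquad(\xi\in\mathbf x,\ p\in\mathbf p). \tag{5}$$

Fix a sector $C_s$. The *cut* of $F_i$ at $\xi$ is the affine function
$$\ell(w,q):=c+(\operatorname{mid}\mathbf g-\gamma u_s)^Tw+(\operatorname{mid}\mathbf S)^Tq,\qquad\gamma:=\|\operatorname{rad}\mathbf g\|_1 .$$
It is an *objective cut* if $i=0$, and a *constraint cut* otherwise. The next lemma shows that the loss of a cut at its own point depends on the distance from $\tilde x$, and not on the size of $X$.

LEMMA 2. *Assume* (A1). *Let $\xi\in\mathbf x$ and $q\in\mathbf q$.*

(a) *$\ell(w,q)\le F_i(\tilde x+w;\check p+q)$ for all $w\in C_s$.*

(b) *$F_i(\xi;\check p+q)\le\ell(\xi-\tilde x,q)+4Lr^2+2Lr\|\xi-\tilde x\|$.*

(c) *Any two values of $\ell$ on $Z$ differ by at most $2L(R+1)$.*

*Proof.* For $g\in\mathbf g$ and $w\in C_s$ we have $g^Tw\ge(\operatorname{mid}\mathbf g)^Tw-\gamma\|w\|$ and $\|w\|=u_s^Tw$. Thus Lemma 1 gives (a).

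For $w=\xi-\tilde x$, definition (3) yields
$$\ell(w,q)=\underline F+(\operatorname{mid}\mathbf S)^Tq-(\operatorname{rad}\mathbf S)^T\operatorname{rad}\mathbf p-(\operatorname{rad}\mathbf g)^T|w|-\gamma u_s^Tw .$$
By (2), $F_i(\xi;\check p+q)$ exceeds this by at most $2\operatorname{rad}\mathbf F+2(\operatorname{rad}\mathbf S)^T\operatorname{rad}\mathbf p+2\gamma\|w\|$. This proves (b).

Finally, $\|\operatorname{mid}\mathbf g-\gamma u_s\|_1\le L$ and $\|\operatorname{mid}\mathbf S\|_1\le L$, which gives (c). □

We use the following property of the central-cut ellipsoid method [4, Section 3.2]. The method proposes rational points in $\mathbf R^N$, and each point is answered by a half-space having that point on its boundary. After a number of steps polynomial in $N$ and $\log(1/\eta)$, the part of the unit cube lying in all half-spaces has volume less than $\eta$. The encoding lengths of the points are polynomial in the same quantities. The work is polynomial in these quantities and in the lengths of the answers.

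Let $Z'\subseteq Z$ be a box of dimension $N$, identified with the unit cube by scaling. Let $\theta\ge0$ and $\vartheta:=r^2/(2L(R+1))$. A *run on $Z'$ with threshold $\theta$* applies the method with $\eta=\vartheta^N$ and the following answers.

- A point outside $Z'$ is answered by a half-space containing $Z'$.
- At $z=(w,q)\in Z'$, put $\xi=\tilde x+w$ and $p=\check p+q$, choose $i$ by (A2), and let $\ell$ be the cut of $F_i$ at $\xi$. If $\ell(z)\le\theta+r^2$, call $z$ *accepted* and replace $\ell$ by the objective cut at $\xi$. Store $\ell$ and answer with $\{z':\ell(z')\le\ell(z)\}$. If $\ell$ is constant on $Z'$, stop.

If $N=0$, only the single point of $Z'$ is examined. The *record* of the run is the pair $(\xi,p)$ of an accepted point at which its own objective cut is smallest. Put
$$\varepsilon(\xi):=6Lr^2+2Lr\|\xi-\tilde x\| .$$

LEMMA 3. *Assume* (A1) *and* (A2). *Suppose that at some point $z\in Z'$ all stored constraint cuts are at most $\theta$ and all stored objective cuts are at most $t$. Then the record $(\xi,p)$ exists, and*
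$$F_0(\xi;p)\le t+\varepsilon(\xi),\qquad F_i(\xi;p)\le\theta+\varepsilon(\xi)\quad(i\ne0).$$

*Proof.* Suppose that no accepted point has an objective cut value at most $t+r^2$. Then every stored cut $\ell_\nu$, generated at $z_\nu$, satisfies
$$\ell_\nu(z_\nu)>\ell_\nu(z)+r^2 .$$
Hence $N>0$ and the run does not stop early. By Lemma 2(c), $\ell_\nu\le\ell_\nu(z)+r^2$ on the box $z+\vartheta(Z'-z)$. This box lies in all the half-spaces and has relative volume $\vartheta^N$, a contradiction.

So the record exists and its objective cut value is at most $t+r^2$. Its constraint cut value is at most $\theta+r^2$ because the point was accepted. The assertion follows from Lemma 2(b) and (A2). □

ALGORITHM 1. *For every $s\in\{\pm1,\dots,\pm n\}$:*

1. *If the face $Z_s:=\{(w,q)\in Z:u_s^Tw=R\}$ is nonempty, perform a run on $Z_s$ with threshold $r$.*
2. *Perform a run on $Z$ with threshold $0$.*
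3. *With the cuts stored in both runs, solve the linear program*
$$\begin{aligned}t_s:=\min\ t\quad\text{s.t.}\quad&\ell(w,q)\le t\ \text{ for the objective cuts},\\&\ell(w,q)\le0\ \text{ for the constraint cuts},\\&w\in C_s,\quad\tilde x+w\in X,\quad q\in\mathbf q .\end{aligned} \tag{6}$$
*Set $t_s:=+\infty$ if it is infeasible. If it is unbounded, stop without a bound.*

*Return $\underline f^*:=\min_st_s$, together with the record of step 2, if there is one, for a minimizing $s$.*

LEMMA 4. *If no program* (6) *is unbounded, then their multipliers satisfy the hypotheses of Theorem 1 with $\beta_s=t_s$. In particular, $\underline f^*\le V$.*

*Proof.* Suppose that $t_s$ is finite, and dualize the cuts and the condition $w\in C_s$. Linear programming duality gives weights $\lambda_\nu\ge0$ with $\lambda^0=1$ and an $s$-dominant vector $e^\circ$ such that
$$t_s=\min\Big\{\sum_\nu\lambda_\nu\ell_\nu(w,q)-(e^\circ)^Tw:\ \tilde x+w\in X,\ q\in\mathbf q\Big\}.$$
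If (6) is infeasible, Farkas' lemma gives such data with $\lambda^0=0$ and a positive minimum.

Let $\mathbf v$ be the point $\sum_\nu\lambda_\nu(\operatorname{mid}\mathbf g_\nu-\gamma_\nu u_s)-e^\circ$. Since the minimum is finite, (ii) holds, and the minimum equals (4). Put
$$\varrho:=\sum_\nu\lambda_\nu\operatorname{rad}\mathbf g_\nu,\qquad \mathbf e:=e^\circ+\|\varrho\|_1u_s+[-\varrho,\varrho].$$
As $\|\varrho\|_1=\sum_\nu\lambda_\nu\gamma_\nu$, we have $\mathbf d=\mathbf v+\mathbf e$. Every vector in $\|\varrho\|_1u_s+[-\varrho,\varrho]$ is $s$-dominant, and so is its sum with $e^\circ$. This proves (i). □

To compare the bound with $V$, we use a quantitative Slater condition.

**(A3)** There is $\sigma>0$ such that, for all $p\in\mathbf p$ and $\|b\|\le\sigma$, some $x^\circ\in\mathbf x$ satisfies $G_i(x^\circ;p)\le-\sigma$ for all $i\in I$ and $H(p)x^\circ-h(p)=b$.

LEMMA 5. *Assume* (A1) *and* (A3). *If $\xi\in\mathbf x$, $p\in\mathbf p$, $\varepsilon>0$ and $F_i(\xi;p)\le\varepsilon$ for all $i\ne0$, then $f^*(p)\le f(\xi;p)+2LR\varepsilon/\sigma$.*

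*Proof.* Choose $x^\circ$ for $b=-(\sigma/\varepsilon)(H(p)\xi-h(p))$. By convexity, $x:=(\sigma\xi+\varepsilon x^\circ)/(\sigma+\varepsilon)$ is feasible for $p$. By (A1), $f(\cdot\,;p)$ has Lipschitz constant $L$ on $\mathbf x$, and $\|x-\xi\|\le2R\varepsilon/\sigma$. □

Suppose that $\check f:=f^*(\check p)$ is finite. We define the *residual* of the midpoint problem and the diameter of its level sets by
$$\Phi(x):=\max\Big\{f(x;\check p)-\check f,\ \sup_{i\ne0}F_i(x;\check p)\Big\},\qquad\omega(t):=\operatorname{diam}\{x\in X:\Phi(x)\le t\}.$$
The diameter is taken in the maximum norm. On $X$, the function $\Phi$ is nonnegative and vanishes exactly at the optimal points. The algorithm uses neither $\check f$ nor $\omega$.

THEOREM 2. *Assume* (A1) *and* (A2), *let $\check f$ be finite, and put $\delta:=(10+2R)Lr$. Suppose that*
$$\Phi(\tilde x)\le r\qquad\text{and}\qquad\omega(\delta)<R .$$
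*Then Algorithm 1 returns a finite bound $\underline f^*\le V$ and a pair $(\xi,p)\in\mathbf x\times\mathbf p$ with $\Phi(\xi)\le\delta$ and*
$$f(\xi;p)\le\underline f^*+\varepsilon,\qquad G_i(\xi;p)\le\varepsilon\ \ (i\in I),\qquad\|H(p)\xi-h(p)\|\le\varepsilon, \tag{7}$$
*where*
$$\varepsilon:=\varepsilon(\xi)\le6Lr^2+2Lr\,\omega(\delta). \tag{8}$$
*If* (A3) *holds as well, then*
$$0\le V-\underline f^*\le(1+2LR/\sigma)\,\varepsilon. \tag{9}$$
*The algorithm solves $2n$ linear programs, and its number of calls of* (A1) *and* (A2) *is polynomial in $n$, $k$ and $\log(2L(R+1)/r)$. For rational input it runs in polynomial time if these calls do.*

*Proof.* We first claim that every feasible point $(w,q,t)$ of (6) with $t\le\check f$ has $\|w\|<R$.

By Lemma 2(a), at $(0,0)$ the constraint cuts are at most $r$ and the objective cuts are at most $\check f+r$. The same bounds then hold on the segment from $(0,0)$ to $(w,q)$. If $\|w\|\ge R$, this segment meets $Z_s$, because $w\in C_s$. Apply Lemma 3 to step 1 with $\theta=r$ and $t=\check f+r$. Together with (5), it gives a point $\xi'\in\mathbf x$ with
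$$\|\xi'-\tilde x\|=R,\qquad\Phi(\xi')\le r+\varepsilon(\xi')+3Lr\le\delta .$$
Since also $\Phi(\tilde x)\le\delta$, this contradicts $\omega(\delta)<R$. The claim follows.

Every feasible point of (6) with $t\le\check f$ therefore has $(w,q)\in Z$. Lemma 3, applied to step 2, shows that $t\ge F_0(\xi;p)-\varepsilon(\xi)$ for the record of that step. Hence (6) is not unbounded, and Lemma 4 gives $-\infty<\underline f^*\le V\le\check f$.

For a minimizing $s$, apply Lemma 3 at an optimal point of (6), with $\theta=0$ and $t=\underline f^*$. This yields (7). From (5), (7) and $\underline f^*\le\check f$ we get $\Phi(\xi)\le\varepsilon+3Lr\le\delta$. Thus $\|\xi-\tilde x\|\le\omega(\delta)$, which is (8). Lemma 5 and (7) imply (9).

There are at most $4n$ runs, each in dimension at most $n+k$. The complexity statement follows from the quoted property of the ellipsoid method and the polynomial solvability of linear programs. □

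Statement (7) is a backward error estimate, and it does not require Slater's condition. It says that $\underline f^*$ is at most $\varepsilon$ below a value attained in the family after its constraints are relaxed by $\varepsilon$.

## 5. Order of Accuracy

We now fix $\check p$ and let $r\to0$. For each $r$, let $\mathbf p$ be a box with midpoint $\check p$ and $\|\operatorname{rad}\mathbf p\|\le r$, and let $\tilde x\in X$ satisfy $\Phi(\tilde x)\le r$. We assume that (A1) and (A2) hold on each bounded subset of $X$, with $L$ independent of $r$. Let $X^*$ be the solution set of the midpoint problem.

*Slater's condition* means that $H(\check p)$ has full row rank and that some interior point $x^\circ$ of $X$ satisfies $H(\check p)x^\circ=h(\check p)$ and $\sup_iG_i(x^\circ;\check p)<0$.

For a second order condition, let $I$ be finite, let $X^*=\{x^*\}$, and let the data be twice continuously differentiable near $(x^*,\check p)$. Let $T$ be the tangent cone of $X$ at $x^*$, and put
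$$\mathcal L(x,y,z;p):=f(x;p)+y^TG(x;p)-z^T(H(p)x-h(p)).$$
With all derivatives taken at $(x^*,\check p)$, the multiplier set and the critical cone are
$$\Lambda:=\{(y,z):y\ge0,\ y^TG(x^*;\check p)=0,\ \nabla_x\mathcal L^Tw\ge0\text{ for all }w\in T\},$$
$$K:=\{w\in T:\nabla_xf^Tw\le0,\ \nabla_xG_i^Tw\le0\text{ for active }i,\ H(\check p)w=0\}.$$
Under Slater's condition $\Lambda$ is nonempty and compact [1, Chapter 3]. The condition is
$$w^T\nabla^2_{xx}\mathcal L\,w>0\qquad\text{for all }(y,z)\in\Lambda\text{ and }0\ne w\in K. \tag{10}$$
It requires neither unique multipliers nor strict complementarity.

We also use Hoffman's bound [7]. The distance from a point to the solution set of a solvable linear system of inequalities is at most a constant times the violation, and the constant depends only on the matrix.

THEOREM 3. *Let $X^*$ be nonempty and bounded, and fix a sufficiently large $R$.*

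(a) *For all small $r$, Algorithm 1 returns a finite bound satisfying* (7) *and* (8).

*Assume in addition Slater's condition.*

(b) *$V-\underline f^*=O(r^2+r\omega(\delta))$. This is always $O(r)$, and it is $o(r)$ if $X^*$ is a single point.*

(c) *If $X^*=\{x^*\}$ and $\Phi(x)\ge a\|x-x^*\|^\kappa$ for $x\in X$ near $x^*$, where $a>0$ and $\kappa\ge1$, then $V-\underline f^*=O(r^{1+1/\kappa})$.*

(d) *If* (10) *and the assumptions preceding it hold, and $\|\tilde x-x^*\|=O(r)$, then $V-\underline f^*=O(r^2)$.*

*Proof.* (a) The function $\Phi$ is finite and convex. Its level set $X^*$ in $X$ is nonempty and bounded, so all its level sets in $X$ are compact [17, Corollary 8.7.1]. Hence $\omega(t)$ decreases to $\operatorname{diam}X^*$ as $t\downarrow0$. Theorem 2 applies for any $R>\operatorname{diam}X^*$ and small $r$.

(b) Choose $R$ so that $\mathbf x$ contains a fixed neighbourhood of the Slater point $x^\circ$ for all small $r$. By (5), $H(p)$ and $h(p)$ differ from their midpoint values by $O(r)$. So $H(p)x-h(p)=b$ has a solution within $O(r+\|b\|)$ of $x^\circ$. By (A1) and (5), at this solution
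$$G_i(x;p)\le\sup_jG_j(x^\circ;\check p)+O(r+\|b\|),$$
uniformly in $i$. Thus (A3) holds with a fixed $\sigma>0$ for small $r$, and (9) gives (b).

(c) For small $t$ we have $\omega(t)\le2(t/a)^{1/\kappa}$. Apply (b).

(d) The argument follows the usual proof of Lipschitz stability; compare [1, Chapter 4]. Let $(\xi,p)$ be the returned pair, and put $q:=p-\check p$ and $\tau:=\|\xi-x^*\|$. Then $\varepsilon=O(r^2+r\tau)$. By (9), it suffices to prove $\tau=O(r)$.

Consider the linear program in $w\in T$ that minimizes $\nabla_xf^Tw+\nabla_pf^Tq$ subject to the equations and active inequalities linearized in $(x,p)$. Its dual is $\max_\Lambda\nabla_p\mathcal L^Tq$. Let $(y,z)\in\Lambda$ attain this maximum, which is $O(r)$. The point $w=0$ violates the linear system describing the primal optimal set by $O(r)$. Hoffman's bound therefore gives an optimal $w$ with $\|w\|=O(r)$.

For small $r$, the point $x^*+w$ lies in $\mathbf x$ and violates the constraints for $p$ by $O(r^2)$. Lemma 5 yields
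$$f^*(p)\le\check f+\nabla_p\mathcal L^Tq+O(r^2).$$
Since $\underline f^*\le f^*(p)$ and $\Lambda$ is bounded, (7) gives
$$\mathcal L(\xi,y,z;p)\le f^*(p)+O(\varepsilon).$$
Moreover $\tau\le\omega(\delta)\to0$, so Taylor's formula gives
$$\mathcal L(\xi,y,z;p)=\mathcal L(\xi,y,z;\check p)+\nabla_p\mathcal L^Tq+O(r^2+r\tau).$$
Together, these show that $\mathcal L(\xi,y,z;\check p)-\check f\le O(r^2+r\tau)$. We have $\mathcal L(x^*,y,z;\check p)=\check f$ and $\nabla_x\mathcal L^T(\xi-x^*)\ge0$. Consequently
$$\tfrac12(\xi-x^*)^T\nabla_{xx}^2\mathcal L\,(\xi-x^*)\le O(r^2+r\tau)+o(\tau^2). \tag{11}$$

Suppose that $\tau/r\to\infty$ along a sequence $r\to0$. After passing to a subsequence, $(y,z)$ converges in $\Lambda$ and $(\xi-x^*)/\tau$ converges to some $\bar w\ne0$. From $\Phi(\xi)\le\delta=o(\tau)$ we obtain $\bar w\in K$. Dividing (11) by $\tau^2$ and passing to the limit contradicts (10). □

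The hypothesis on $X^*$ is necessary for a finite bound that tolerates perturbations of the costs. Suppose that the midpoint problem has a feasible point $x^1$, and that $X^*$ is empty or unbounded. Then the closed convex set of feasible points with objective value at most $f(x^1;\check p)$ is unbounded, so it contains a ray with some direction $w$. Subtracting an arbitrarily small positive multiple of $w^Tx$ from $f$ makes the optimal value $-\infty$.

## 6. Linear, Quadratic and Semidefinite Programming

We keep the setting of Section 5, with coefficients that depend smoothly on $p$. A matrix inequality $A(x;p)\preceq0$, with $A$ symmetric and affine in $x$, is represented by the functions $G_v:=v^TA(x;p)v/v^Tv$ for nonzero rational vectors $v$. Entrywise enclosures of $A$ give (A1) uniformly in $v$, and an approximate top eigenvector gives (A2).

COROLLARY 1. *Suppose that the midpoint problem has a unique solution $x^*$.*

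(a) *For linear programs, $\varepsilon=O(r^2)$ in* (7). *Under Slater's condition, $V-\underline f^*=O(r^2)$.*

(b) *For convex quadratic programs satisfying Slater's condition, $V-\underline f^*=O(r^2)$ provided $\|\tilde x-x^*\|=O(r)$.*

(c) *Consider a linear objective on $X=\mathbf R^n$ with the single constraint $A(x;p)\preceq0$. If Slater's condition holds and the midpoint problem has a strictly complementary dual solution, then $V-\underline f^*=O(r^{3/2})$.*

*Proof.* (a) Hoffman's bound gives $\omega(t)=O(t)$.

(b) The Hessian of $\mathcal L$ is the positive semidefinite matrix $Q$ of the objective. If $0\ne w\in K$ and $w^TQw=0$, then $x^*+\eta w$ is optimal for small $\eta>0$. Hence uniqueness implies (10).

(c) We verify quadratic growth, a known consequence of strict complementarity (compare [19]). Omit the argument $\check p$. Let $Y\succeq0$ be the dual solution, so that $-\langle Y,A(x)\rangle=f(x)-\check f$ for all $x$. Partition the matrices according to the range and the kernel of $Y$. Then $-A(x^*)=\operatorname{diag}(0,D)$ with $D\succ0$.

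If $\Phi(x)\le t\le1$, the matrix $M:=t\,\mathrm{Id}-A(x)$ is positive semidefinite and bounded, and $\langle Y,M\rangle=O(t)$. Therefore $M_{11}=O(t)$ and $M_{12}=O(\sqrt t)$. So the $(1,1)$ and $(1,2)$ blocks of $A(x)-A(x^*)$ are $O(\sqrt t)$.

These blocks form a linear function of $x-x^*$. It is injective, since a small step along a nonzero kernel vector would give a second optimal point. Thus $\|x-x^*\|=O(\sqrt t)$, and Theorem 3(c) applies with $\kappa=2$. □

## 7. Optimality of the Error Estimate

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=0$ and slope at most $1$ on $[0,1]$. Let $0<\rho\le1/100$ and suppose that $r:=\varphi(\rho)>0$. Note that $r\le\rho$.

Take a graph on $N$ vertices with nonnegative rational edge weights of total weight $m>0$. Let $B$ be its Laplace matrix divided by $4m$. Then $B$ is positive semidefinite and $\sum_{i,j}|B_{ij}|=1$. For free variables $x_0,\dots,x_N$ and parameters $p_0,\dots,p_N\in[-r,r]$, consider
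$$\begin{aligned}\min\ x_0\quad\text{s.t.}\quad&\varphi(|x_j|)+2p_0-x_0\le0\qquad(j=1,\dots,N),\\&p_0-\sum_{i,j=1}^NB_{ij}p_ix_j-x_0\le0 .\end{aligned} \tag{12}$$

THEOREM 4.

(a) *For every graph,* (12) *satisfies all hypotheses of Theorem 2 with $\tilde x=0$, $R=1$, $L=2$ and $\sigma=1/2$. Moreover $2\rho\le\omega(\delta)\le96\rho$, and Algorithm 1 achieves $V-\underline f^*\le3600\,r\rho$.*

(b) *For fixed $\varphi$ and $r$, it is NP-hard to compute from the graph a number in $[V-r\rho/50,\ V]$.*

*Proof.* (a) All functions are affine in $p$, so $\mathbf F$ and $\mathbf S$ can be taken as points, and $\|\,|\mathbf S|\,\|_1\le2$ on $\mathbf x$. Only the gradient of the last constraint depends on $p$, and for it $\|\operatorname{rad}\mathbf g\|_1=r$. In all cases $\|\,|\mathbf g|\,\|_1\le2$. The point $(1,0,\dots,0)$ verifies (A3).

We have $\check f=0$, $\delta=24r$, and
$$\Phi(x)=\max\Big\{|x_0|,\ \max_{j\ge1}\varphi(|x_j|)-x_0\Big\}.$$
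If $\Phi(x)\le\delta$, then $|x_0|\le24r$ and $\varphi(|x_j|)\le48r$ for $j\geq 1$. By convexity the latter implies $|x_j|\le48\rho$. Hence $\omega(\delta)\le96\rho<1$. The points $(0,\pm\rho,0,\dots,0)$ show that $\omega(\delta)\ge2\rho$. Now (8) and (9) give $V-\underline f^*\le9\cdot396\,r\rho$.

(b) Let $\mu$ be the maximum weight of a cut divided by $m$, so that $1/2\le\mu\le1$. Since $B$ is positive semidefinite,
$$\max_{\|y\|,\|z\|\le1}y^TBz=\max_{y\in\{\pm1\}^N}y^TBy=\mu .$$
In (12) it is optimal to take $p_0=-r$. Writing $\alpha=\max_{j\ge1}|x_j|$, we obtain
$$V=\min_{\alpha\ge0}\max\{\varphi(\alpha)-2r,\ -r-r\mu\alpha\}.$$
The first expression is nondecreasing in $\alpha$ and the second is decreasing. They cross at some $\alpha\in(0,\rho)$. At this point convexity gives
$$r(1-\mu\alpha)=\varphi(\alpha)\le r\alpha/\rho,$$
so $\alpha\ge\rho/(1+\rho)$. Therefore
$$\frac{100}{101}\,\mu\le\frac{-V-r}{r\rho}\le\mu .$$

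Replace $V$ by a number in $[V-r\rho/50,V]$. The quotient then lies between $\frac{100}{101}\mu$ and $\mu+\frac1{50}\le\frac{26}{25}\mu$. This determines $\mu$ within the factor $1.0504<17/16$. By Håstad's theorem [5], approximating the maximum cut value within any fixed factor below $17/16$ is NP-hard. □

On the families (12), the least error that can be guaranteed in polynomial time is thus of the size $r\omega(\delta)$, up to absolute factors and unless P = NP. Three choices of $\varphi$ give the claims of the introduction.

- For $\varphi(\alpha)=\alpha^\kappa/\kappa$, we have $\Phi(x)\ge\|x\|^\kappa/(2\kappa)$ on the unit cube, and $\rho\ge r^{1/\kappa}$. The error $r^{1+1/\kappa}/50$ is therefore NP-hard for each fixed small $r$. So the exponent in Theorem 3(c) cannot be raised with a constant depending only on $L$, $R$, $\sigma$, $a$ and $\kappa$.
- For $\kappa=1$, splitting the absolute values turns (12) into a linear program with $K=\{0\}$. Hence the exponent $2$ in Theorem 3(d) is optimal in the same sense.
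- For $\varphi(\alpha)=\max\{0,\alpha-1/200\}$, we obtain linear programs with a bounded solution set for which the error $r/10^4$ is NP-hard. Hence uniqueness cannot be dropped from the $o(r)$ statement in Theorem 3(b).

## 8. Examples

The example of [8, Section 6] is
$$\begin{aligned}\min\ &p_1x_1^2+p_2x_2^2+(p_3x_3-2)^2\\ \text{s.t. }&p_4x_1+2p_5x_3\le2p_6,\quad p_7x_2+2p_8x_3\le2p_9,\quad 0\le x\le2,\end{aligned}$$
with all $p_i\in[1-r,1+r]$. We take $r\le1/14$ and apply Theorem 1 by hand, using only the degenerate solution $\xi=\tilde x=(0,0,1)^T$.

The objective has $\mathbf F=1$, and its only nonzero slope is $[-2-2r,-2+2r]$, for $p_3$. Each constraint has $\mathbf F=0$ and the nonzero slopes $2$ and $-2$. With the gradient enclosures of [8] and the weights $1,\ y/2,\ y/2$, we obtain
$$\mathbf d_1=\mathbf d_2=\tfrac y2[1-r,1+r],$$
$$\mathbf d_3=[-2-4r-2r^2,\,-2+4r-2r^2]+2y[1-r,1+r].$$
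Choose
$$\mathbf v=(\mathbf d_1,\mathbf d_2,0)^T-\eta u_s,\qquad\mathbf e=(0,0,\mathbf d_3)^T+\eta u_s,$$
with the following values.

- For $s=\pm3$, take $\eta=0$ and $y=(1\pm r)^2/(1\mp r)$. Then $\pm\mathbf d_3\ge0$.
- For $s=\pm1,\pm2$, take $y=1$ and $\eta=6r+2r^2=|\mathbf d_3|$.

In each case $\mathbf e$ is $s$-dominant, $\mathbf v\ge0$ and $\mathbf v_3=0$. The simple bounds contribute nothing to (4), and $\beta_s=1-2r^2-(2+4y)r$. Hence
$$\underline f^*=1-2r-2r^2-\frac{4r(1+r)^2}{1-r}=1-6r-14r^2+O(r^3).$$
The largest attainable value of $p_3x_3$ is $(1+r)^2/(1-r)$, so
$$V=\Big(2-\frac{(1+r)^2}{1-r}\Big)^2=1-6r+r^2+O(r^3).$$
For $r=10^{-3}$ the error is about $1.5\cdot10^{-5}$, compared with $1.8\cdot10^{-2}$ for the bound in [8].

In general, a better choice of one common multiplier cannot replace the sectors. Consider $\min x$ subject to $-(1+p)x\le0$ and $|x|\le1$, with $|p|\le r<1$. Here $V=0$. For every $y\ge0$, the minimum of the Lagrangian over $x$ and $p$ is $-|1-y|-yr\le-r$. Theorem 1 with $\xi=\tilde x=0$ gives the exact value $0$, using $y=0$ for $s=1$ and $y=1/(1-r)$ for $s=-1$.

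## 9. Conclusions

We have given a rigorous lower bound for parametric families of convex problems. With enclosures and an approximate solution of suitable accuracy, it (i) is finite for small radii whenever the midpoint problem has a nonempty bounded solution set, (ii) has a backward error estimate that needs no constraint qualification, and (iii) has, under Slater's condition, the best worst-case order attainable in polynomial time unless P = NP.

Algorithm 1 costs considerably more than the postprocessing in [8], and we have not tested it numerically. Theorem 1, however, accepts points and weights from any solver, and their quality affects only the sharpness of a bound that passes its checks.
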